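\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\slc}{slc}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{Stable Nonlinear Encoding and Kashin's Widths}
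\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Kolmogorov widths of smoothness classes can be attained by maps into an \(n\)-dimensional subspace with a Lipschitz constant \(L\) independent of \(n\).
We determine the order of the optimal error for Sobolev and Besov balls of integrability \(p\) in \(L_q([0,1]^d)\), where \(p<q\), \(2<q\leq\infty\), and the smoothness exceeds \(d\max\{1/p,1/2\}\).
For \(q<\infty\) and every \(L>1\), Kashin's order is attained if and only if \(p\neq2\).
For \(p=2\), the loss is of exact order \(\sqrt{\log\log n}\), and removing it requires a Lipschitz constant that grows like a power of \(n\).
In the uniform norm, the same orders hold for \(L>2\), whereas for \(1<L<2\) nonlinear maps do no better in order than linear ones.
The upper bounds rest on a small Lipschitz perturbation of the identity that moves all sparse vectors into one linear subspace of low dimension.
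\end{abstract}

\section{Introduction}

An encoder--decoder model with a linear decoder takes its values in a finite-dimensional subspace.
On a compact subset \(K\) of a Banach space \(X\), its error is therefore at least the Kolmogorov width \(d_n(K;X)\).
In their work on operator learning, Liu and Shen \cite{LS} compare this width with two errors that take stability into account.
The error \(\slc_n^L\) is defined by linear operators of rank at most \(n\) and norm at most \(L\).
The error \(\cE_n^\omega\) is defined by nonlinear maps into an \(n\)-dimensional subspace whose modulus of continuity on all of \(X\) is at most \(\omega\).
Writing \(\cE_n^L\) for the case \(\omega(t)=Lt\), we have
\[ d_n(K;X)\leq\cE_n^L(K;X)\leq\slc_n^L(K;X). \]

They prove that nonlinearity gives no advantage if one rank bound must serve all compact sets of a given width: both errors lead to the uniform approximation property, with the same rank function \cite[Theorem~4.9]{LS}.
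This does not locate the middle quantity for a given compact set.
In \(L_\infty\), for example, the rank function is exponential \cite{FJS}, so the general estimate gives only logarithmic rates for Sobolev balls.
We ask where \(\cE_n^L\) lies for the classical smoothness classes.

The question has content for classes of integrability \(p\) in \(L_q\) with \(p<q\) and \(q>2\).
In this range Kashin \cite{Kashin} found subspaces that are much better than splines or trigonometric polynomials.
Three difficulties arise when we try to approximate from such subspaces in a stable way.
\begin{enumerate}
\item \textbf{Choice of the subspace.}
A subspace may be close to every point of \(K\) without admitting a Lipschitz choice of approximants.
\item \textbf{Number of scales.}
An element of \(K\) may have peaks of many different heights, and one Lipschitz bound must cover all of them.
\item \textbf{Inputs outside the class.}
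The map must be stable on all of \(X\), where no smoothness is available.
\end{enumerate}

The orders of the Kolmogorov and linear widths are classical \cite{Kashin,Gluskin,Maiorov,Pinkus,Vybiral}.
Temlyakov's estimates for orthowidths show that boundedness conditions can reduce linear methods to the trigonometric rate \cite{Temlyakov}.
Cohen, DeVore, Petrova, and Wojtaszczyk \cite{CDPW} study Lipschitz encoders together with nonlinear Lipschitz decoders, so their approximants need not lie in a linear space of dimension \(n\).
DeVore, Petrova, Siegel, and Wojtaszczyk \cite{DPSW} keep the linear space but constrain the approximants by the model class.
Stability of near-best approximation from a prescribed set is surveyed in \cite{ART}.
We know of no earlier work on whether Kashin's orders can be attained with a bounded Lipschitz constant.

Theorem~\ref{thm:main} answers this question.
For the unit ball of \(W_2^1[0,1]\) in \(L_\infty\) and \(L>2\), it gives
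\[ d_n\asymp n^{-1},\qquad \cE_n^L\asymp n^{-1}\sqrt{\log\log n},\qquad \slc_n^L\asymp n^{-1/2}. \]
Thus all three quantities have different orders.
For \(1<L<2\), the middle order jumps to \(n^{-1/2}\).
The iterated logarithm occurs for every \(q>2\), but only for \(p=2\).
For every other \(p<q\), we obtain \(\cE_n^L\asymp d_n\), with any \(L>1\) if \(q<\infty\) and any \(L>2\) if \(q=\infty\).

We resolve the first difficulty by building the subspace from random partitions.
The construction combines signed hashing \cite{CCF} with the removal of isolated coordinates, as in the decoding of expander codes \cite{SS}.
Spreading mass in about \(\log\log n\) stages is used by Indyk \cite{Indyk} and by Guruswami, Lee, and Razborov \cite{GLR} to construct almost Euclidean subspaces, and Lyubarskii and Vershynin \cite{LV} compute Kashin representations by repeated truncation.
The new points here are an exact decomposition that is Lipschitz in \(\ell_q\), and an error estimate in which the stages add in square mean.

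The second difficulty causes the iterated logarithm.
We average the derivative of an arbitrary Lipschitz map at about \(\log\log n\) levels of sparsity and show that the resulting error matrices are almost orthogonal.
Averaging derivatives is a standard way to linearize Lipschitz maps \cite{BL}; the orthogonality between levels gives the lower bound.
The third difficulty causes the threshold \(L=2\) in the uniform norm.

Section~\ref{sec:widths} defines the recovery errors and states the main theorem.
Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:sparse} constructs the linear decoding of sparse vectors.
Section~\ref{sec:classes} applies it to smoothness classes and to finite-dimensional balls.
The appendix contains the probabilistic estimates.

\section{Widths and stable recovery errors}\label{sec:widths}

All spaces are real.
We write \([N]=\{1,\ldots,N\}\), and \(B_p^N\) for the unit ball of \(\ell_p^N\).
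We identify \(\R^N\) with the step functions on \(N\) cells of measure \(1/N\), so that \(\norm x_{L_p}=N^{-1/p}\norm x_p\).
Signs, absolute values, products, and the median \(\med\) of three vectors are taken coordinatewise.

\begin{definition}
Let \(K\subseteq X\) be bounded and let \(L\geq1\).
Define
\[ \cE_n^L(K;X)=\inf\Bigl\{\sup_{x\in K}\norm{x-Px}:\ P:X\to X,\ \Lip(P)\leq L,\ \dim\operatorname{span}P(X)\leq n\Bigr\}. \]
The error \(\slc_n^L(K;X)\) is the same infimum over linear maps \(P\).
\end{definition}

In \cite{LS}, the image of a nonlinear \(P\) is also required to be relatively compact.
This does not change the infimum.
Indeed, we may compose \(P\) with the \((1+a)\)-Lipschitz radial cutoff in the proof of \cite[Theorem~4.9]{LS}, divide by \(1+a\), and let \(a\downarrow0\).

Let \(\Omega=[0,1]^d\), and let \(K\) be the unit ball of \(W_p^s(\Omega)\) or of \(B^s_{p,\theta}(\Omega)\), \(1\leq\theta\leq\infty\).
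Put
\[ \alpha=\frac sd,\qquad \gamma=\frac12-\frac1q,\qquad
\Gamma_p(N)=\begin{cases}N^{1/p-1/2},&1\leq p<2,\\ \sqrt{\log\log(N+16)},&p=2,\\ 1,&p>2.\end{cases} \]
Under the assumptions of the next theorem, the classical result is
\begin{equation}\label{eq:kashin}
d_n(K;L_q)\asymp n^{-\alpha+(1/p-1/2)_+};
\end{equation}
see \cite{Kashin,Pinkus,Vybiral}.

\begin{theorem}\label{thm:main}
Let \(2<q\leq\infty\), \(1\leq p<q\), \(\alpha>\max\{1/p,1/2\}\), and \(L>1\).
The following estimates hold with constants independent of \(n\geq1\).
\begin{enumerate}
\item If \(q<\infty\), or if \(q=\infty\) and \(L>2\), then \(\cE_n^L(K;L_q)\asymp n^{-\alpha}\Gamma_p(n)\).
\item If \(q=\infty\) and \(L<2\), then \(\cE_n^L(K;L_\infty)\asymp n^{-\alpha+1/p}\).
\item In all cases, \(\slc_n^L(K;L_q)\asymp n^{-\alpha+1/p-1/q}\).
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{subsec:proof}.
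Part (3) is elementary and is included for comparison.

We use two standard facts about \(K\); see \cite{DP,Vybiral}.
Let \(\cD\) be the partition of \(\Omega\) into \(N=2^{jd}\) dyadic cubes.
Let \(\Pi_\cD\) be the \(L_2\)-orthogonal projection onto the functions that are polynomials of degree at most \(\lfloor s\rfloor\) on each cube.
These projections are uniformly bounded on every \(L_\rho\), and
\begin{equation}\label{eq:jackson}
\norm{f-\Pi_\cD f}_{L_\rho}\leq CN^{-\alpha+(1/p-1/\rho)_+}\qquad(f\in K,\ 1\leq\rho\leq\infty).
\end{equation}
Also, let \(\psi_1,\ldots,\psi_N\) be the copies of a fixed smooth bump supported in these cubes, normalized in \(L_q\).
Then \(\sum_ix_i\psi_i\in K\) whenever \(\norm x_p\leq cN^{-\alpha+1/p-1/q}\).

\begin{lemma}\label{lem:transfer}
There is \(c>0\), independent of \(n\) and \(L\), such that
\[ \cE_n^L(K;L_q)\geq cn^{-\alpha+1/p-1/q}\,\cE_n^L(B_p^{2n};\ell_q^{2n}). \]
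The same inequality holds for \(\slc_n^L\).
\end{lemma}

\begin{proof}
Take the least \(N=2^{jd}\geq2n\).
The span of \(2n\) of the bumps is isometric to \(\ell_q^{2n}\) and is the range of a contractive projection.
We restrict an admissible map to this span and compose it with the projection.
Since dilations \(x\mapsto\lambda^{-1}P(\lambda x)\) preserve admissibility, the second fact above gives the estimate.
\end{proof}

\section{Lower bounds for stable recovery}\label{sec:lower}

Throughout this section, \(2<q\leq\infty\), \(L\geq1\), \(N=2n\), and \(q'\) is the conjugate exponent.
For a matrix \(U\), let \(|U|_\rho\) be the \(\ell_\rho\)-norm of the array of its entries.
If \(U\) is square of order \(N\) and \(I-U\) has rank at most \(n\), then \(U\) is the identity on a subspace of dimension \(n\).
Hence
\begin{equation}\label{eq:HS}
|U|_2^2\geq N/2.
\end{equation}

We begin with linear maps and with small Lipschitz constants.

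\begin{proposition}\label{prop:easy}
\begin{enumerate}
\item We have \(\slc_n^L(B_1^N;\ell_q^N)\geq c(L,q)>0\).
\item We have \(\cE_{N-1}^L(B_1^N;\ell_\infty^N)\geq1-L/2\).
\end{enumerate}
\end{proposition}

\begin{proof}
For (1), let \(A\) be admissible with error \(\varepsilon\), and put \(U=I-A\).
The entries of \(U\) are at most \(\varepsilon\) in modulus, and its rows have \(\ell_{q'}\)-norm at most \(2L\).
By \eqref{eq:HS}, we have \(N/2\leq N\varepsilon^{2-q'}(2L)^{q'}\), and \(q'<2\).

For (2), let \(P\) be admissible, and choose \(w\neq0\) orthogonal to its image.
Choose signs \(\epsilon_i\) with \(\epsilon_iw_i=|w_i|\), and put \(x=(\epsilon_i/2)_i\).
Since \(\langle w,Px\rangle=0\), there is \(i\) with \(\epsilon_i(Px)_i\leq0\).
The point \(y=\epsilon_ie_i\in B_1^N\) satisfies \(\norm{x-y}_\infty=1/2\).
Thus \(\epsilon_i(Py)_i\leq L/2\), and \(\norm{y-Py}_\infty\geq1-L/2\).
\end{proof}

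The next theorem gives the iterated logarithm, with an explicit dependence on \(L\).

\begin{theorem}\label{thm:lower}
There is \(c_q>0\) such that, for all \(n\) and \(L\geq1\),
\[ \cE_n^L(B_2^N;\ell_q^N)^2\geq c_qN^{-2\gamma}\log\frac{\log N}{\log(6L)}. \]
\end{theorem}

\begin{proof}
Let \(P\) be \(L\)-Lipschitz with values in a subspace \(E\), \(\dim E\leq n\).
Put \(Q=I-P\) and \(\kappa=N^\gamma\sup_{x\in B_2^N}\norm{Qx}_q\).

Let \(S\subseteq[N]\) have \(k\geq1\) elements.
Let \(U_S\) be the \(N\times k\) matrix obtained by averaging the Jacobian of \(Q|_{\R^S}\) over the Euclidean unit ball of \(\R^S\).
Then \(e_i-U_Se_i\in E\) for \(i\in S\).
Also, \(\norm{U_S:\ell_q^S\to\ell_q^N}\leq2L\), so every row of \(U_S\) has \(\ell_{q'}\)-norm at most \(2L\).
By the divergence theorem, \(U_S(j,i)=k\,\bE[\xi_i(Q\xi)_j]\), where \(\xi\) is uniform on the unit sphere of \(\R^S\).
The variables \(\sqrt k\,\xi_i\) are orthonormal, so Bessel's inequality gives
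\[ \sum_{i\in S}U_S(j,i)^2\leq k\,\bE(Q\xi)_j^2\qquad(j\in[N]). \]
Since \(\norm{Q\xi}_q\leq\kappa N^{-\gamma}\) and \(\norm{Q\xi}_2\leq\kappa\), we obtain \(|U_S|_2^2\leq k\kappa^2\) and \(|U_S|_q\leq\sqrt k\,\kappa N^{-\gamma}\).

Put \(D_1=1\) and \(D_{t+1}=\lceil(6LD_t)^{2/\gamma}\rceil\), and let \(J\) be the last index with \(D_J\leq N\).
Since \(6LD_{t+1}\leq(6LD_t)^{2+2/\gamma}\), we have
\begin{equation}\label{eq:J}
\log N\leq(2+2/\gamma)^J\log(6L).
\end{equation}
For \(t\leq J\), partition \([N]\) into \(D_t\) nonempty sets of size at most \(2N/D_t\).
Join the corresponding matrices \(U_S\) into a square matrix \(U_t\).
The range of \(I-U_t\) lies in \(E\), and
\[ |U_t|_2^2\leq N\kappa^2,\qquad |U_t|_{q'}\leq2L(ND_t)^{1/q'},\qquad |U_t|_q\leq\sqrt2\,\kappa N^{1/q}D_t^{-\gamma}. \]
For \(t<v\), H\"older's inequality and \(D_{v-1}\geq2^{v-2}\) give
\[ \Bigl|\sum_{i,j}U_t(j,i)U_v(j,i)\Bigr|\leq3L\kappa ND_tD_v^{-\gamma}\leq\frac{\kappa N}{12D_{v-1}}\leq2^{-v}\kappa N. \]
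We apply \eqref{eq:HS} to \(J^{-1}\sum_tU_t\).
Since \(\sum_v(v-1)2^{-v}=1\), we obtain \(J^2/2\leq J\kappa^2+2\kappa\).
Hence \(\kappa\geq\sqrt J/5\), and \eqref{eq:J} completes the proof.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:transfer}, the same bound applies to the class \(K\) with \(p=2\).
If \(\cE_n^{L_n}(K;L_q)\leq Cd_n(K;L_q)\) for all \(n\), then \(6L_n\geq n^c\) for some \(c>0\).
Thus every sequence of maps attaining Kashin's order is polynomially unstable.
\end{remark}

\section{Linear decoding of sparse vectors}\label{sec:sparse}

For real \(k>0\), put \(\Sigma_k=\{x\in\R^N:|\supp x|<k\}\).
This set is a union of many coordinate subspaces.
We show that a perturbation with small Lipschitz constant moves it into a single subspace, and we bound the perturbation in the uniform norm.

\begin{theorem}\label{thm:sparse}
Let \(2<q\leq\infty\), \(1\leq p<\infty\), and \(0<\beta<\gamma\).
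There are \(\delta,C,D_0>0\) with the following property.
For all \(N\) and \(D\geq D_0\), there are a subspace \(E\subseteq\R^N\) with \(\dim E\leq ND^{-2\beta}\) and a map \(R:\Sigma_{N/D}\to\R^N\) such that, for \(h,h'\in\Sigma_{N/D}\),
\[ h-Rh\in E,\qquad \norm{Rh-Rh'}_q\leq D^{-\delta}\norm{h-h'}_q,\qquad \norm{Rh}_\infty\leq CD^\gamma\,\Gamma_p(N)\norm h_{L_p}. \]
\end{theorem}

The proof occupies this section.
We may assume \(D<N\), since otherwise \(\Sigma_{N/D}=\{0\}\).

\subsection{Thresholding and random partitions}

For \(0<k\leq N\), let \(\tau_k(x)\) be the mean of the \(\lceil k\rceil\) largest numbers \(|x_i|\).
Put \(H_kx=\sgn(x)(|x|-\tau_k(x))_+\).

\begin{lemma}\label{lem:threshold}
The map \(H_k\) takes values in \(\Sigma_k\) and is \(3\)-Lipschitz on \(\ell_q^N\).
Moreover, \(\norm{x-H_kx}_\infty\leq\lceil k\rceil^{-1/\rho}\norm x_\rho\) for \(1\leq\rho\leq\infty\).
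\end{lemma}

\begin{proof}
The function \(\tau_k\) is a norm with \(\tau_k(x)\leq\lceil k\rceil^{-1/\rho}\norm x_\rho\), and at most \(\lceil k\rceil-1\) of the \(|x_i|\) exceed it.
The vector \(H_kx-H_ky\) has fewer than \(2k\) nonzero coordinates, and \(|H_kx-H_ky|\leq|x-y|+\tau_k(x-y)\).
These facts give all the assertions.
\end{proof}

Fix \(\delta>0\) with \(13\delta\leq\gamma-\beta\), and with \(4\delta\leq1/2-1/p\) if \(p>2\).
Put
\[ m=ND^{-2\beta},\qquad D_t=D^{(1+\delta)^{t-1}},\qquad k_t=N/D_t,\qquad \Lambda_t=D_t^\delta=k_t/k_{t+1}. \]
Let \(J\) be the last index with \(k_J>1\), so that \(J\leq C\log\log(N+16)\).
For fixed \(C,c>0\), the sum \(\sum_tC^tD_t^{-c}\) tends to zero as \(D\to\infty\).
We use this to absorb constants by increasing \(D_0\).

At stage \(t\leq J\), we use \(T_t\) partitions into \(n_t\) cells and assign \(\mu_t\) dimensions to each cell, where
\[ T_t=\lceil\Lambda_t^2\rceil,\quad n_t=\lceil48k_t\Lambda_t\rceil,\quad \mu_t=\Bigl\lfloor\frac{w_tm}{n_tT_t}\Bigr\rfloor,\quad w_t=\frac1{10}\Bigl(\frac1J+\frac1{t^2}+\frac1{(J+1-t)^2}\Bigr). \]
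Then \(\sum_tw_t\leq1/2\) and \(w_tm/(n_tT_t)\geq2D^{-2\beta}D_t^{1-4\delta}\geq2\).
Therefore,
\begin{equation}\label{eq:mu}
\tfrac12w_tm\leq n_tT_t\mu_t\leq w_tm,\qquad \eta_t:=\Lambda_t\mu_t^{-1/2}\leq D^\beta D_t^{-1/2+3\delta}.
\end{equation}

For \(t\leq J\) and \(u\leq T_t\), we choose labels \(\pi_{tu}:[N]\to[n_t]\) and unit vectors \(g_{tu}(j)\in\{\pm\mu_t^{-1/2}\}^{\mu_t}\).
The level sets of \(\pi_{tu}\) are its \emph{cells}.
Define
\[ A_{tu}(j,i)=\one_{\{\pi_{tu}(j)=\pi_{tu}(i)\}}\langle g_{tu}(j),g_{tu}(i)\rangle. \]
This matrix has unit diagonal and rank at most \(n_t\mu_t\).
A point of \(S\subseteq[N]\) is \emph{isolated} in \(S\) by \(\pi_{tu}\) if its cell contains no other point of \(S\).

\begin{lemma}\label{lem:random}
The labels and vectors can be chosen with the following properties.
\begin{enumerate}
\item There is \(G\subseteq[N]\) with \(|G^c|\leq m/2\) such that, for all \(j\in G\) and all \(t,u\), the cell of \(j\) has at most \(D_t\) points and \(|A_{tu}(j,i)|\leq\eta_t\) for \(i\neq j\).
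\item If \(|S|<k_t\), then all but fewer than \(k_{t+1}/2\) points of \(S\) are isolated in \(S\) by \(\pi_{tu}\) for at least \(T_t/2\) values of \(u\).
\item Let \(S_t\supseteq\cdots\supseteq S_J\) with \(|S_v|<k_v\).
For \(v\geq t\), let \(a_{vu}\in\R^N\) be supported in \(S_v\) and have at most one nonzero coordinate in each cell of \(\pi_{vu}\).
Suppose that \(\sigma>0\) satisfies
\begin{equation}\label{eq:sigma}
\sum_{v,u}\frac{\norm{a_{vu}}_2^2}{n_vT_v^2\mu_v}\leq\sigma^2,\qquad \max_{v,u}\frac{\norm{a_{vu}}_\infty^2}{T_v^2\mu_v}\leq\sigma^2.
\end{equation}
Then, for every \(y>0\), the vector \(\sum_{v\geq t}T_v^{-1}\sum_uA_{vu}a_{vu}\) has at most \(N(4e^{1-y}+2D_t^{-1/2})\) coordinates outside \(S_t\) of modulus greater than \(y\sigma\).
\end{enumerate}
\end{lemma}

We prove this lemma in Appendix~\ref{app:random}.
Fix such a choice, and let \(E\) be the sum of \(\R^{G^c}\) and the ranges of all \(A_{tu}\).
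By \eqref{eq:mu}, we have \(\dim E\leq m\).

\subsection{A Lipschitz decomposition into isolated coordinates}

Let \(h\in\Sigma_{k_1}\), and put \(x_1=h\one_G\).
Given \(x_t\), we postpone its largest part and distribute the rest among the partitions of stage \(t\).
Put \(z_t=x_t-H_{k_{t+1}/2}x_t\), and define
\[ o_{tu}(i)=\Bigl(|z_t(i)|-\max\{|z_t(j)|:j\neq i,\ \pi_{tu}(j)=\pi_{tu}(i)\}\Bigr)_+,\qquad \bar o_t=\frac1{T_t}\sum_uo_{tu}, \]
where an empty maximum is zero.
With the convention \(0/0=0\), put
\[ a_{tu}=\frac{2z_to_{tu}}{\max\{|z_t|,2\bar o_t\}},\qquad \bar a_t=\frac1{T_t}\sum_ua_{tu}=\sgn(z_t)\min\{|z_t|,2\bar o_t\},\qquad x_{t+1}=x_t-\bar a_t. \]

\begin{lemma}\label{lem:peeling}
The following assertions hold.
\begin{enumerate}
\item Each \(a_{tu}\) has at most one nonzero coordinate in each cell of \(\pi_{tu}\), and \(|a_{tu}|\leq2|z_t|\leq2|x_t|\).
\item We have \(x_t\in\Sigma_{k_t}\), \(|x_{t+1}|\leq|x_t|\), \(\sum_{t\leq J}\bar a_t=x_1\), and \(\sum_{t\leq J}|\bar a_t|\leq|h|\).
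\item The map \(h\mapsto a_{tu}\) is \(C_1^t\)-Lipschitz in \(\ell_q^N\), where \(C_1\) is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Only a strict maximum of \(|z_t|\) in a cell can give \(o_{tu}(i)>0\), and \(o_{tu}\leq|z_t|\).
This proves (1).

Suppose that \(x_t\in\Sigma_{k_t}\).
If \(i\) is isolated in \(\supp x_t\) for at least \(T_t/2\) values of \(u\), then \(2\bar o_t(i)\geq|z_t(i)|\), and hence \(\bar a_t(i)=z_t(i)\).
By Lemma~\ref{lem:random}(2), we have \(z_t-\bar a_t\in\Sigma_{k_{t+1}/2}\).
Thus \(x_{t+1}=H_{k_{t+1}/2}x_t+(z_t-\bar a_t)\in\Sigma_{k_{t+1}}\).
Since \(k_{J+1}\leq1\), we obtain \(x_{J+1}=0\).
Also, \(|x_{t+1}|=|x_t|-|\bar a_t|\), which gives (2).

The map \(x_t\mapsto z_t\) is \(4\)-Lipschitz.
On each cell, the difference of two values of \(o_{tu}\) has at most two nonzero coordinates.
Each is at most twice the largest change of \(z_t\) on that cell.
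Hence \(z_t\mapsto o_{tu}\) and \(z_t\mapsto\bar o_t\) are \(4\)-Lipschitz in \(\ell_q^N\).
Consider the scalar function \(F(z,o,\bar o)=2zo/\max\{|z|,2\bar o\}\) for \(0\leq o\leq|z|\) and \(\bar o\geq0\).
On each of the convex parts \(z>0\) and \(z<0\), its partial derivatives are bounded by \(4\).
If \(zz'\leq0\), then \(|F-F'|\leq2|z|+2|z'|=2|z-z'|\).
Thus \(x_t\mapsto a_{tu}\) and \(x_t\mapsto x_{t+1}\) are Lipschitz with an absolute constant, and (3) follows by induction.
\end{proof}

\subsection{Stability and error estimates}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Define
\[ r_t=\frac1{T_t}\sum_u\one_G(I-A_{tu})a_{tu},\qquad R_0h=\sum_{t\leq J}r_t. \]
By Lemma~\ref{lem:peeling}(2), we have \(h-R_0h=h\one_{G^c}+\sum_tT_t^{-1}\sum_u\one_GA_{tu}a_{tu}\in E\).

\emph{The Lipschitz bound.}
The entries of \(I-A_{tu}\) in the rows indexed by \(G\) are bounded by \(\eta_t\).
A cell meeting \(G\) has at most \(D_t\) points, and \(a_{tu}(h)-a_{tu}(h')\) has at most two nonzero coordinates in it.
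Summing over the cells and using \eqref{eq:mu}, we obtain
\begin{equation}\label{eq:lip}
\Lip(R_0)\leq\sum_t2\eta_tD_t^{1/q}C_1^t\leq D^{\beta-\gamma+4\delta}\sum_t2C_1^tD_t^{-\delta}\leq D^{-9\delta}.
\end{equation}

\emph{The case \(p>2\).}
Let \(2\leq\rho<\infty\).
We have \(\norm{r_t}_\infty\leq2\eta_t\norm{z_t}_\infty\), and Lemma~\ref{lem:threshold} gives \(\norm{z_t}_\infty\leq(2D_{t+1})^{1/\rho}\norm h_{L_\rho}\).
Hence
\begin{equation}\label{eq:sup}
\norm{r_t}_\infty\leq2^{-t}D^\beta D_t^{1/\rho-1/2+4\delta}\norm h_{L_\rho}.
\end{equation}
If \(p>2\), taking \(\rho=p\) gives \(\norm{R_0h}_\infty\leq D^\beta\norm h_{L_p}\).
Thus \(R=R_0\) has the required properties.

\emph{The variance for \(p\leq2\).}
Let \(h\neq0\).
We claim that the vectors \(a_{tu}\) satisfy \eqref{eq:sigma} with
\[ \sigma=C_2D^\beta\Gamma_p(N)\norm h_{L_p}, \]
where \(C_2\geq1\) depends only on \(p\) and \(\delta\).
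Put \(b_t=\lceil k_{t+1}/2\rceil\), so that \(\norm{z_t}_\infty\leq b_t^{-1/p}\norm h_p\).
Since all \(a_{tu}\) have the sign of \(z_t\), we have \(T_t^{-1}\sum_u\norm{a_{tu}}_2^2\leq2\langle|\bar a_t|,|z_t|\rangle\).
By \eqref{eq:mu} and \(n_t/T_t\leq49k_{t+1}\), the two expressions in \eqref{eq:sigma} are at most
\begin{equation}\label{eq:variance}
\frac4m\sum_t\frac{\langle|\bar a_t|,|z_t|\rangle}{w_t}\qquad\text{and}\qquad\frac{784\norm h_p^2}m\max_t\frac{b_t^{1-2/p}}{w_t},
\end{equation}
respectively.
If \(p=2\), we use \(w_t\geq1/(10J)\) and \(\sum_t\langle|\bar a_t|,|z_t|\rangle\leq\norm h_2^2\).
Both bounds in \eqref{eq:variance} are then at most \(CJ\norm h_2^2/m\).
If \(p<2\), we use
\[ \langle|\bar a_t|,|z_t|\rangle\leq\norm{z_t}_2^2\leq b_t^{1-2/p}\norm h_p^2,\qquad b_t\geq2^{J-t-2},\qquad w_t\geq\frac1{10(J+1-t)^2}. \]
Both bounds are then at most \(C\norm h_p^2/m\).
Since \(\norm h_p^2/m=D^{2\beta}N^{2/p-1}\norm h_{L_p}^2\), the claim follows.

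\emph{The distribution of the error.}
By \eqref{eq:sup} with \(\rho=2\), we have \(\norm{r_v}_\infty\leq2^{-v}D_v^{4\delta}\sigma\).
Let \(y\geq1\).
If \(D_J^{4\delta}\leq y\), then \(\norm{R_0h}_\infty\leq y\sigma\).
Otherwise, let \(t\) be the first index with \(D_t^{4\delta}>y\), so that \(\norm{\sum_{v<t}r_v}_\infty\leq y\sigma\).
We apply Lemma~\ref{lem:random}(3) with \(S_v=\supp x_v\).
Outside \(S_t\), the sum \(\sum_{v\geq t}r_v\) is \(-\one_G\) times the vector considered there.
Counting also the points of \(S_t\), we obtain
\[ \frac1N\bigl|\{j:|(R_0h)_j|>2y\sigma\}\bigr|\leq4e^{1-y}+3D_t^{-1/2}\leq4e^{1-y}+3y^{-1/(8\delta)}. \]
Thus \(\norm{R_0h}_{L_\rho}\leq C\sigma\) for \(\rho=1/(9\delta)>2\).

\emph{The uniform bound for \(p\leq2\).}
For \(x\in\R^N\), put \(Wx=x-H_{k_1}x+R_0H_{k_1}x\).
Then \(x-Wx\in E\) and \(\Lip(W)\leq7\).
By Lemma~\ref{lem:threshold} and \eqref{eq:sup} with \(\rho=1/(9\delta)\), we have
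\[ \norm{Wx}_\infty\leq\bigl(D^{9\delta}+D^{\beta-1/2+13\delta}\bigr)\norm x_{L_\rho}\leq2D^{9\delta}\norm x_{L_\rho}. \]
Put \(R=WR_0\).
Then \(h-Rh\in E\), and \(\Lip(R)\leq7D^{-9\delta}\leq D^{-\delta}\) by \eqref{eq:lip}.
Finally, \(\norm{Rh}_\infty\leq CD^{9\delta}\sigma\), and \(\beta+9\delta\leq\gamma\).
\end{proof}

\section{Stable recovery of smoothness classes}\label{sec:classes}

We now work under the assumptions of Theorem~\ref{thm:main}.
We first replace piecewise polynomials by step functions through an almost isometric change of variables in \(L_q\).
We then construct a Lipschitz adaptive approximation whose increments are sparse for every input, and apply Theorem~\ref{thm:sparse} to each increment.

Choose \(a\) with \(\max\{1/p,1/2\}<a<\alpha\), and put \(b=a-(1/p-1/2)_+>1/2\).
Choose \(\lambda\) with \(1/2<\lambda\gamma<b\), so that \(\lambda>1\), and choose \(\beta<\gamma\) with \(2\lambda\beta>1\).
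Fix \(0<\epsilon<1\) so small that
\begin{equation}\label{eq:parameters}
\frac{1+\epsilon}p-\frac\alpha{1+\epsilon}\leq\frac1p-a,\qquad 1+\epsilon<2\lambda\beta,\qquad \lambda\gamma+\epsilon<b.
\end{equation}
Let \(N_*=2^{jd}\), and let \(\nu\) be a large number independent of \(j\).
For \(i\geq0\), put
\[ \nu_i=\lceil\nu(1+\epsilon)^i\rceil,\qquad M_i=2^{d\nu_i},\qquad N_i=N_*M_i,\qquad \Gamma=\Gamma_p(N_*). \]
Then \(M_{i+1}\asymp M_i^{1+\epsilon}\).
The sums \(\sum_i1/\log M_i\) and \(\sum_iM_i^{-c}\), \(c>0\), tend to zero as \(\nu\to\infty\).

Let \(\cD_i\) be the dyadic partition into \(N_i\) cubes, let \(\bE_i\) be its conditional expectation, and put \(\Pi_i=\Pi_{\cD_i}\).
Suprema and infima of functions are essential ones.
Let \(\osc_ig\) be the step function equal to \(\sup_Qg-\inf_Qg\) on each \(Q\in\cD_i\).

\subsection{Reduction to step functions}

Define
\[ \cK=\{g\in L_\infty:\norm{\osc_ig}_{L_p}\leq M_i^{-a}\text{ for all }i\geq1\}. \]
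By comparing the \(L_p\)- and \(L_2\)-norms of step functions, we have
\begin{equation}\label{eq:L2}
\norm{\osc_ig}_{L_2}\leq\Gamma M_i^{-b}\qquad(g\in\cK).
\end{equation}

\begin{lemma}\label{lem:Phi}
There is a linear operator \(\Phi\) on \(L_q\) such that \(\Phi(K)\subseteq CN_*^{-\alpha}\cK\) and \(\norm{\Phi-I}\to0\) as \(\nu\to\infty\), uniformly in \(j\).
\end{lemma}

\begin{proof}
Put \(\Delta_0=\Pi_0\), \(\Delta_i=\Pi_i-\Pi_{i-1}\), and \(\Phi=I-\sum_{i\geq0}(I-\bE_{i+1})\Delta_i\).
The range of \(\Delta_i\) consists of polynomials of fixed degree on the cubes of \(\cD_i\).
By Markov's inequality on each cube, we have \(\norm{(I-\bE_{i+1})\Delta_i}\leq C2^{\nu_i-\nu_{i+1}}\).
This gives the estimate for \(\norm{\Phi-I}\).

Let \(f\in K\).
By \eqref{eq:jackson}, we have \(f=\sum_l\Delta_lf\) uniformly, and hence \(\Phi f=\sum_l\bE_{l+1}\Delta_lf\).
The terms with \(l<i\) are constant on the cubes of \(\cD_i\).
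For \(l\geq i\geq1\), the term is a step function on \(\cD_{l+1}\) with \(L_p\)-norm at most \(CN_{l-1}^{-\alpha}\).
By \eqref{eq:parameters}, we obtain
\[ \norm{\osc_i\Phi f}_{L_p}\leq C\sum_{l\geq i}\Bigl(\frac{M_{l+1}}{M_i}\Bigr)^{1/p}N_{l-1}^{-\alpha}\leq CN_*^{-\alpha}M_i^{-1/p}\sum_{l\geq i}M_l^{1/p-a}\leq CN_*^{-\alpha}M_i^{-a}.\qedhere \]
\end{proof}

\subsection{Adaptive approximation with Lipschitz bounds}

For \(f\in L_q\), put \(\tau(f)=\Gamma+\dist_{L_q}(f,\cK)\).
This \(1\)-Lipschitz function raises the refinement threshold as the input moves away from \(\cK\).
Since \(\lambda>1\), we can fix \(i_*\geq1\) such that \(M_i^{-\lambda}\leq1/N_i\) for \(i\geq i_*\).
Thus a union of cubes of \(\cD_{i_*}\) of measure less than \(M_{i_*}^{-\lambda}\) is empty.

\begin{proposition}\label{prop:adaptive}
Let \(L_*=2\) if \(q=\infty\), and let \(1<L_*\leq2\) be arbitrary if \(q<\infty\).
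For large \(\nu\), there are \(L_*\)-Lipschitz maps \(V_i:L_q\to\bE_i(L_q)\), \(i\geq1\), whose increments \(h_i(f)=V_{i+1}f-V_if\) satisfy the following.
\begin{enumerate}
\item For every \(f\in L_q\), the support of \(h_i(f)\) has measure less than \(M_i^{-\lambda}\).
\item For every \(g\in\cK\), we have \(|h_i(g)|\leq\osc_ig\) and \(\norm{g-V_{i_*}g}_{L_q}\leq\Gamma\).
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The case \(q=\infty\).}
Write \(\tau=\tau(f)\), put \(V_0f=0\), and define
\[ V_if=\med\bigl(V_{i-1}f,\ \sup_Qf-\tau,\ \inf_Qf+\tau\bigr)\qquad\text{on }Q\in\cD_i. \]
The median is \(1\)-Lipschitz for the maximum norm of its arguments.
By induction, every \(V_i\) is \(2\)-Lipschitz.

Suppose that \(\osc_if\leq2\tau\) on \(Q\in\cD_i\).
Then \(V_if\) lies in \([\sup_Qf-\tau,\inf_Qf+\tau]\), and this interval can only increase when we pass to a subcube.
Hence \(h_i(f)=0\) and \(|f-V_if|\leq\tau\) on \(Q\).
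If \(\osc_if>2\tau\) on \(Q\), then \(V_if\in[\inf_Qf,\sup_Qf]\).
Two of the three arguments defining \(V_{i+1}f\) on \(Q\) are at most \(\sup_Qf\), and two are at least \(\inf_Qf\).
Thus \(|h_i(f)|\leq\osc_if\) in both cases.

Choose \(g\in\cK\) with \(\norm{f-g}_{L_\infty}\leq\tau-\Gamma/2\).
Then \(\{\osc_if>2\tau\}\subseteq\{\osc_ig>\Gamma\}\).
By \eqref{eq:L2}, this set has measure at most \(M_i^{-2b}<M_i^{-\lambda}\).
This proves (1).
For \(i=i_*\), the set is empty, which completes the proof of (2).

\emph{The case \(q<\infty\).}
Put
\[ v_i(f)=(\bE_i|f-\bE_if|^q)^{1/q},\qquad \zeta=\frac{2(b-\lambda\gamma)}{3q},\qquad y_i=M_i^{\lambda/q+\zeta},\qquad y_i'=y_iM_i^\zeta. \]
On each cube, \(v_i\) is a seminorm, and \(\norm{v_i(f)}_{L_q}\leq2\norm f_{L_q}\).
For \(g\in\cK\) and \(\tau\geq\Gamma\), by \(v_i(g)\leq\osc_ig\) and \eqref{eq:L2}, we have
\begin{equation}\label{eq:min}
\norm{\min\{v_i(g),y_i'\tau\}}_{L_q}\leq(y_i'\tau)^{2\gamma}(\Gamma M_i^{-b})^{2/q}\leq\tau M_i^{-\zeta}.
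\end{equation}
For arbitrary \(f\), choose \(g\in\cK\) with \(\norm{f-g}_{L_q}\leq\tau(f)\).
Then \eqref{eq:min} gives
\begin{equation}\label{eq:min2}
\norm{\min\{v_i(f),y_i'\tau(f)\}}_{L_q}\leq3\tau(f).
\end{equation}
Let \(\phi_i\) be zero on \([0,y_i]\), one on \([y_i',\infty)\), and affine in \(\log y\) in between.
Put \(\chi_i(f)=\phi_i(v_i(f)/\tau(f))\), and define
\[ V_1f=\bE_1f,\qquad h_i(f)=\chi_1(f)\cdots\chi_i(f)\,(\bE_{i+1}f-\bE_if). \]
By \eqref{eq:min2}, the set \(\{\chi_i(f)>0\}\) has measure at most \((3/y_i)^q<M_i^{-\lambda}\).
This proves (1), and it shows that \(\chi_{i_*}=0\).
Hence
\[ g-V_{i_*}g=\sum_{i\leq i_*}\chi_1\cdots\chi_{i-1}(1-\chi_i)(g-\bE_ig). \]
For \(g\in\cK\), we have \(\tau(g)=\Gamma\), and \eqref{eq:min} bounds the norm of the \(i\)-th term by \(\Gamma M_i^{-\zeta}\).
Since also \(|h_i(g)|\leq\osc_ig\), we obtain (2).

It remains to estimate \(\Lip(V_l)\).
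Let \(\chi=(\chi_i)\) be any sequence of \(\cD_i\)-measurable functions with values in \([0,1]\).
Define linear operators by \(B_l^\chi=\bE_l\) and \(B_i^\chi=(1-\chi_i)\bE_i+\chi_iB_{i+1}^\chi\) for \(i<l\).
By backward induction, \(B_i^\chi\) acts separately and contractively on each \(L_q(Q)\), \(Q\in\cD_i\), and fixes constants there.
We have \(V_lf=B_1^{\chi(f)}f\).
Replacing only \(\chi_i\) by \(\chi_i'\) changes \(B_1^\chi f\) by
\[ \chi_1\cdots\chi_{i-1}(\chi_i'-\chi_i)B_{i+1}^\chi(f-\bE_if), \]
whose norm is at most \(\norm{(\chi_i'-\chi_i)v_i(f)}_{L_q}\).
Therefore,
\begin{equation}\label{eq:V}
\norm{V_lf'-V_lf}_{L_q}\leq\norm{f'-f}_{L_q}+\sum_{i<l}\norm{(\chi_i(f')-\chi_i(f))v_i(f)}_{L_q}.
\end{equation}
Take \(f'=f+\xi u\), and let \(\xi\to0\).
On cubes where \(v_i(f)/\tau(f)\notin[y_i,y_i']\), the value of \(\chi_i\) is unchanged for small \(\xi\).
On the other cubes,
\[ \limsup_{\xi\to0}\frac{|\chi_i(f')-\chi_i(f)|v_i(f)}{|\xi|}\leq\frac1{\zeta\log M_i}\Bigl(v_i(u)+\frac{\min\{v_i(f),y_i'\tau(f)\}}{\tau(f)}\norm u_{L_q}\Bigr). \]
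By \eqref{eq:min2}, the right-hand side has norm at most \(5\norm u_{L_q}/(\zeta\log M_i)\).
Thus \eqref{eq:V} bounds the local Lipschitz constant of \(V_l\) at every point of every line by \(1+5\sum_i(\zeta\log M_i)^{-1}\).
This is a global Lipschitz bound, and it is at most \(L_*\) for large \(\nu\).
\end{proof}

\subsection{Matching bounds for the recovery errors}\label{subsec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound in (1) follows from \eqref{eq:kashin} if \(p\neq2\), and from Theorem~\ref{thm:lower} and Lemma~\ref{lem:transfer} if \(p=2\).
Since \(B_1^N\subseteq B_p^N\), Proposition~\ref{prop:easy} and Lemma~\ref{lem:transfer} give the lower bounds in (2) and (3).

For the upper bounds in (2) and (3), put \(A=\bE_1+(I-\bE_1)\Pi_0\).
As in Lemma~\ref{lem:Phi}, we have \(\norm A\leq L\) for large \(\nu\), and \(\operatorname{rank}A\leq CN_*\).
Since \(I-A=(I-\bE_1)(I-\Pi_0)\), its error on \(K\) is at most \(CN_*^{-\alpha+1/p-1/q}\) by \eqref{eq:jackson}.

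For the upper bound in (1), take \(L_*<L\) in Proposition~\ref{prop:adaptive}.
Apply Theorem~\ref{thm:sparse} to the step functions on \(\cD_{i+1}\), with \(N=N_{i+1}\) and \(D=M_i^\lambda\).
We obtain subspaces \(E_i\) and maps \(R_i\).
By Proposition~\ref{prop:adaptive}(1), we may define on all of \(L_q\)
\[ P_0f=V_{i_*}f-\sum_{1\leq i<i_*}R_ih_i(f)=V_1f+\sum_{1\leq i<i_*}\bigl(h_i(f)-R_ih_i(f)\bigr). \]
Its image lies in \(\bE_1(L_q)+\sum_iE_i\).
By \eqref{eq:parameters}, this space has dimension at most
\[ N_1+N_*\sum_iM_{i+1}M_i^{-2\lambda\beta}\leq CN_*. \]
The maps \(h_i\) are \(4\)-Lipschitz, so \(\Lip(P_0)\leq L_*+4\sum_iM_i^{-\lambda\delta}\).
We have \(\Gamma_p(N_{i+1})\leq C\Gamma M_i^{(1/p-1/2)_++\epsilon}\), and \(\norm{h_i(g)}_{L_p}\leq M_i^{-a}\) for \(g\in\cK\).
Therefore,
\[ \norm{g-P_0g}_{L_q}\leq\Gamma+C\Gamma\sum_iM_i^{\lambda\gamma+\epsilon-b}\leq C\Gamma\qquad(g\in\cK). \]
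Let \(c_*=CN_*^{-\alpha}\) be the factor in Lemma~\ref{lem:Phi}, and put \(Pf=c_*\Phi^{-1}P_0(c_*^{-1}\Phi f)\).
Fix \(\nu\) so large that \(\norm\Phi\,\norm{\Phi^{-1}}\Lip(P_0)\leq L\).
Then \(P\) is \(L\)-Lipschitz, its image spans at most \(CN_*\) dimensions, and its error on \(K\) is at most \(CN_*^{-\alpha}\Gamma_p(N_*)\).

In each case we take the largest \(j\) with \(CN_*\leq n\).
The finitely many remaining values of \(n\) affect only the constants.
\end{proof}

For finite-dimensional balls, we can also decide the critical value \(L=2\).

\begin{corollary}\label{cor:balls}
Let \(2<q\leq\infty\) and \(1\leq p<q\).
If \(q<\infty\) and \(L>1\), or if \(q=\infty\) and \(L\geq2\), then
\[ \cE_n^L(B_p^{2n};\ell_q^{2n})\asymp n^{1/q-1/p}\,\Gamma_p(n). \]
If \(1\leq L<2\), then \(\cE_n^L(B_p^{2n};\ell_\infty^{2n})\asymp1\).
\end{corollary}

\begin{proof}
The lower bounds follow from Section~\ref{sec:lower} and the classical estimate \(d_n(B_p^{2n};\ell_q^{2n})\asymp n^{1/q-1/\max\{p,2\}}\) \cite{Kashin,Gluskin}.
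The zero map gives the upper bound in the last assertion.
For \(q<\infty\), the upper bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:transfer}.

Let \(q=\infty\), \(L=2\), \(N=2n\), and \(B=\{x\in\R^N:\norm x_{L_p}\leq1\}\).
Apply Theorem~\ref{thm:sparse} with \(\beta=1/4\) and a fixed \(D\geq4\) such that \(D^{-\delta}\leq1/2\).
Then \(\dim E\leq n\), and \(\norm{Rh}_\infty\leq\varrho:=CD^{1/2}\Gamma_p(N)\) on \(B\cap\Sigma_{N/D}\).
For \(x\in\R^N\) and \(\norm r_\infty\leq\varrho\), put
\[ \tau(x)=\varrho+D^{1/p}+\dist_{\ell_\infty}(x,B),\qquad h(x,r)=\sgn(x+r)\bigl(|x+r|-\tau(x)\bigr)_+. \]
If \(g\in B\) is nearest to \(x\), then \(|h(x,r)|\leq(|g|-D^{1/p})_+\).
Hence \(h(x,r)\in B\cap\Sigma_{N/D}\).
The map \(r\mapsto Rh(x,r)\) is therefore a \(1/2\)-contraction of \(\varrho B_\infty^N\).
Its fixed point satisfies
\[ \norm{r(x)-r(x')}_\infty\leq\tfrac12\bigl(2\norm{x-x'}_\infty+\norm{r(x)-r(x')}_\infty\bigr), \]
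so \(r(\cdot)\) is \(2\)-Lipschitz.
The map
\[ Px=h(x,r(x))-r(x)=\med\bigl(x-\tau(x),\ x+\tau(x),\ -r(x)\bigr) \]
takes values in \(E\) and is \(2\)-Lipschitz.
Its error on \(B\) is at most \(\varrho+D^{1/p}\), and rescaling by \(N^{-1/p}\) gives the result.
\end{proof}

\begin{remark}
For \(q=\infty\), Theorem~\ref{thm:main} also holds in \(C(\Omega)\).
The bumps in Lemma~\ref{lem:transfer} are continuous.
For the upper bounds, we compose \(P\) with averaging over small balls intersected with \(\Omega\), which is a contraction from \(L_\infty\) into \(C(\Omega)\) and is uniformly close to the identity on \(K\).
\end{remark}

\begin{remark}
If \(p\geq q\) or \(q\leq2\), then \(d_n(K;L_q)\asymp n^{-\alpha+(1/p-1/q)_+}\) for \(\alpha>1/p\) \cite{Vybiral}.
The linear operator \(A\) above attains this order for every \(L>1\), so the three errors have the same order.
For the function classes, we have not determined \(\cE_n^L\) when \(L=1\), when \((q,L)=(\infty,2)\), or for smaller smoothness.
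\end{remark}

\appendix
\section{Estimates for random partitions}\label{app:random}

We use three standard estimates.
A binomial variable \(Y\) satisfies \(\mathbb P(Y\geq r)\leq2^{-r}\) for \(r\geq6\,\bE Y\).
For real \(0<k\leq N\), there are at most \((eN/k)^k\) subsets of \([N]\) of size at most \(k\).

The third is the relative deviation inequality of Vapnik and Chervonenkis, combined with Sauer's lemma; see \cite{AST} and \cite[Theorem~5.1]{BBL}.
Let \(Z_1,\ldots,Z_{N'}\), \(N'\leq N\), be independent with a common finitely supported law \(\mathsf P\).
Let \(\mathcal H\) be a class of sets of VC dimension at most \(V\), where \(1\leq V\leq N\), and let \(\xi>0\).
Then, outside an event of probability \(4(2eN/V)^Ve^{-\xi/4}\), the counts \(c_H=|\{j:Z_j\in H\}|\) satisfy \(c_H\leq N'\mathsf P(H)+\sqrt{\xi c_H}\) for all \(H\in\mathcal H\).
In particular,
\begin{equation}\label{eq:VC}
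c_H\leq2N\mathsf P(H)+\xi\qquad(H\in\mathcal H).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Choose all \(\pi_{tu}(j)\) and \(g_{tu}(j)\) independently and uniformly.
We show that each property fails with probability at most \(1/4\) when \(D\) is large.

\emph{Property (1).}
Fix \(j,t,u\).
The number of other points in the cell of \(j\) is binomial with mean at most \(D_t/48\).
Hence the cell has more than \(D_t\) points with probability at most \(2^{-D_t/2}\).
By Hoeffding's inequality and a union bound, some \(i\neq j\) has \(|A_{tu}(j,i)|>\eta_t\) with probability at most \(2D_te^{-\Lambda_t^2/2}\).
Let \(G\) consist of the indices for which neither event occurs for any \(t,u\).
Then
\[ \bE|G^c|\leq N\sum_tT_t\bigl(2^{-D_t/2}+2D_te^{-\Lambda_t^2/2}\bigr)\leq\frac N{8D}\leq\frac m8, \]
and Markov's inequality applies.

\emph{Property (2).}
Fix \(t\) and \(S\) with \(|S|<k_t\).
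For each \(u\), reveal the labels of \(S\) one at a time, and count those that repeat an earlier label.
There are at most \(T_tk_t\) steps in total, and each gives a repetition with conditional probability at most \(k_t/n_t\leq1/(48\Lambda_t)\).
The total is therefore dominated by a binomial variable with mean at most \(T_tk_{t+1}/48\).
It reaches \(T_tk_{t+1}/8\) with probability at most \(2^{-\Lambda_tk_t/8}\).
By a union bound over \(S\) and \(t\), the probability that this ever happens is at most
\[ \sum_{t\leq J}\bigl(eD_t2^{-\Lambda_t/8}\bigr)^{k_t}\leq\tfrac14. \]
A cell with \(c\geq2\) points of \(S\) contributes \(c-1\geq c/2\) repetitions.
Outside the exceptional event, there are thus fewer than \(T_tk_{t+1}/4\) pairs \((i,u)\) for which \(i\in S\) is not isolated.
This gives (2).

\emph{Property (3).}
Fix \(t\) and \(S_t\supseteq\cdots\supseteq S_J\), and condition on all labels and vectors attached to the points of \(S_t\).
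The arrays
\[ Z_j=\bigl(A_{vu}(j,i)\bigr)_{v\geq t,\ u\leq T_v,\ i\in S_v}\qquad(j\notin S_t) \]
are then independent with a common law \(\mathsf P\).
The open half-spaces in their ambient space have VC dimension at most \(1+\sum_{v\geq t}T_vk_v\leq V:=ND_t^{-3/4}\).
The number of choices of the sets is at most \(\prod_{v\geq t}(eD_v)^{k_v}\leq e^V\).
Put \(\xi=ND_t^{-1/2}\), so that \(\xi>D_t^{1/2}\).
The probability that \eqref{eq:VC} fails for some \(t\), some choice of sets, and some half-space is at most
\[ \sum_{t\leq J}4\exp\bigl(V\log(2e^2D_t)-\xi/4\bigr)\leq\sum_t4\exp\bigl(-D_t^{1/2}/8\bigr)\leq\tfrac14. \]

Suppose that \eqref{eq:VC} holds in all these cases, and let \((a_{vu})\) and \(\sigma\) be as in (3).
For \(j\notin S_t\), the \(j\)-th coordinate in question is \(\ell(Z_j)\), where \(\ell\) is a linear functional determined by the coefficients.
Since \eqref{eq:VC} is uniform over half-spaces, we may regard these coefficients as fixed when estimating \(\mathsf P\).
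Under \(\mathsf P\), we have \(\ell=\sum_{v,u}Y_{vu}\) with independent symmetric terms
\[ Y_{vu}=\frac1{T_v}\sum_{i\in S_v}a_{vu}(i)\one_{\{\pi=\pi_{vu}(i)\}}\langle g,g_{vu}(i)\rangle, \]
where \(\pi\) and \(g\) are a new random label and vector for each \((v,u)\).
At most one summand of \(Y_{vu}\) is nonzero, and \(\langle g,g_{vu}(i)\rangle\) is a mean of \(\mu_v\) independent signs.
By the second condition in \eqref{eq:sigma} and \(e^x-1\leq2x\) on \([0,1]\), we have
\[ \bE e^{Y_{vu}/\sigma}\leq1+\frac1{n_v}\sum_i\Bigl(\exp\frac{a_{vu}(i)^2}{2\sigma^2T_v^2\mu_v}-1\Bigr)\leq\exp\frac{\norm{a_{vu}}_2^2}{\sigma^2n_vT_v^2\mu_v}. \]
The first condition in \eqref{eq:sigma} now gives \(\bE e^{\ell/\sigma}\leq e\), and hence \(\mathsf P(\pm\ell>y\sigma)\leq e^{1-y}\).
Applying \eqref{eq:VC} to these two half-spaces proves (3).
\end{proof}

\end{document}
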